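\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[letterpaper,margin=2.7cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Haff}{\mathcal{H}^{\mathrm{aff}}}
\newcommand{\Hsp}{\mathcal{H}^{\mathrm{sp}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Ld}{\operatorname{L}}
\newcommand{\W}{\operatorname{W}}
\newcommand{\AL}{\operatorname{AL}}
\newcommand{\Reg}{\operatorname{R}}
\newcommand{\Mis}{\operatorname{M}}
\newcommand{\Dis}{\operatorname{Dis}}
\newcommand{\Ber}{\operatorname{Ber}}

\title{Apple Tasting: Sharp Minimax Rates and the Necessity of the Logarithm}
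\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under \emph{apple tasting} feedback, an online classifier is told the true label only in rounds where it predicts $1$. \citet{raman} placed the agnostic minimax regret of a class of Littlestone dimension $d$ between $\sqrt{dT/8}$ and $3\sqrt{dT\ln T}$, and asked whether the logarithm can be removed, as it can under full information. We show that it cannot. For all $T\ge d\ge3$, the class of affine hyperplanes in $\mathbb{R}^d$ has Littlestone dimension $d$ and minimax regret $\Theta(\sqrt{dT\ln(eT/d)})$. We also determine the leading constants. As $d$ and $T/d$ grow, the worst-case minimax value over classes of dimension $d$ is $(1+o(1))\sqrt{dT\ln(T/d)}$ in the agnostic setting and $(2+o(1))\sqrt{dT}$ in the realizable setting. Finally, regret $O(\sqrt T)$ is achievable for every class of dimension one, but not for every class of dimension two.
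\end{abstract}

\section{Introduction}

In online binary classification, a learner labels a stream of $T$ instances one at a time and pays for each wrong label. In some applications, only one of the two predictions produces feedback. A lender, for example, finds out whether an applicant repays only by granting the loan. \citet{hll} called this problem \emph{apple tasting}: the true label is revealed exactly when the learner predicts $1$.

\citet{raman} studied apple tasting through combinatorial dimensions. For a class $\Hc$ with Littlestone dimension $\Ld(\Hc)$, they proved that the agnostic minimax regret satisfies
\begin{equation}\label{eq:oldagn}
\sqrt{\Ld(\Hc)T/8}\ \le\ \Reg(T,\Hc)\ \le\ 3\sqrt{\Ld(\Hc)T\ln T}.
\end{equation}
For the realizable setting, they introduced the Effective width $\W(\Hc)$ and proved, for $T\ge\W(\Hc)$, that the minimax expected number of mistakes satisfies
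\begin{equation}\label{eq:oldreal}
\tfrac18\sqrt{(\W(\Hc)-1)T}\ \le\ \Mis(T,\Hc)\ \le\ 2\sqrt{(\W(\Hc)-1)T}+O_{\Hc}(1).
\end{equation}
Their Question 2 asks whether $\Reg(T,\Hc)=\Theta(\sqrt{\Ld(\Hc)T})$ for every class, which is the rate under full information \citep{alon21}. We answer this question and find the sharp worst-case rates in both settings. Our contributions are as follows.

\begin{itemize}
\item[(1)] The answer is negative. For all $T\ge d\ge3$, affine hyperplanes in $\mathbb{R}^d$ have minimax regret $\Theta(\sqrt{dT\ln(eT/d)})$. Up to a universal constant, no class of dimension $d$ is harder.

\item[(2)] We improve the upper bound in \eqref{eq:oldagn} to
\[
\Reg(T,\Hc)\le\sqrt{dT\bigl(\ln(T/d)+2\bigr)}+\sqrt{dT},\qquad d=\Ld(\Hc)\le T,
\]
and prove that its leading constant $1$ is optimal as $d$ and $T/d$ grow. The same construction shows that the constant $2$ in \eqref{eq:oldreal} is optimal.

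\item[(3)] Every class of dimension one has regret at most $5\sqrt T$, while some class of dimension two has regret $\Omega(\sqrt{T\ln T/\ln\ln T})$. Moreover, two classes with the same Littlestone dimension and the same Effective width can have different agnostic rates.
\end{itemize}

The lower bounds use targets that equal $1$ on roughly a $T^{-1/2}$ fraction of the stream, so that finding a point of the target is expensive. Without noise, each such point reveals about $\frac12\ln T$ nats about the target. With constant noise, it reveals only $O(1)$ nats, and the learner needs $\ln T$ times as many points. For (1), a martingale argument shows that adaptivity does not help the learner find them. For the lower bounds in (2), the target is a union of random layers of increasing complexity whose densities grow with time. The parameters are balanced so that no schedule of exploration is cheap. The upper bound in (2) combines an information-ratio argument with an approximate cover of $\Hc$. The upper bounds in (3) split the problem into independent two-action games.

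\subsection{Related Works}

The closest work is \citet{raman}. Their other question, about deterministic learners, was settled by \citet{chase}, who proved a realizable mistake bound of $O(\sqrt{\Ld(\Hc)T\log T})$ and showed it to be tight for some classes. That lower bound is specific to deterministic learners, as \eqref{eq:oldreal} shows. We borrow from it the idea of using many sparse random hypotheses to keep the Littlestone dimension small. Linear classes were used for bandit lower bounds by \citet{long}. Recently, \citet{devale} studied apple tasting when the learner chooses the order of the instances. Their agnostic bounds, $\Omega(\sqrt{dT})$ and $O(\sqrt{dT\log T})$ for VC dimension $d$, leave the same logarithmic gap. Our lower bound for hyperplanes holds in their model too.

Under full information, \citet{alon21} removed the logarithm from the bound of \citet{bps}, and \citet{ashkezari} did so for arbitrary label spaces. Our approximate cover is the lazy learner of \citet{alon21}, used at a single scale. The information ratio is due to \citet{russo}. It was combined with minimax duality by \citet{bubeck} and \citet{lattimore}, and applied to a logistic model of apple tasting by \citet{grant}. One of the two-action strategies behind (3) is the comparison probing of \citet{probing}.

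\section{Preliminaries}

\subsection{Notation}

Let $\mathcal{X}$ be an instance space and $\Hc\subseteq\{0,1\}^{\mathcal{X}}$ a nonempty class. We identify a set with its indicator function. We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$.

\subsection{Online Classification and Apple Tasting}

We use the model of \citet{raman}. The learner knows $T$, and the stream $(x_1,y_1),\dots,(x_T,y_T)$ is fixed before play. In round $t$, the learner sees $x_t$ and predicts $\hat y_t\in\{0,1\}$, possibly at random. If $\hat y_t=1$, we say that it \emph{tastes} $x_t$, and only then does it see $y_t$. The minimax regret is
\[
\Reg(T,\Hc)=\inf_{\text{learners}}\ \sup_{\text{streams}}\left(\E\sum_{t=1}^T\ind\{\hat y_t\ne y_t\}-\min_{h\in\Hc}\sum_{t=1}^T\ind\{h(x_t)\ne y_t\}\right).
\]
Restricting to streams labeled by a member of $\Hc$ gives the minimax expected number of mistakes $\Mis(T,\Hc)$. With $r_t=2y_t-1$, the regret against a fixed $h$ equals $\sum_t(h(x_t)-\hat y_t)r_t$. We call $\hat y_tr_t$ the learner's \emph{reward}.

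Our lower bounds use random streams, so it suffices to prove them for deterministic learners. For $\Delta\in(0,1]$, we say that labels are \emph{$\Delta$-noisy} for a target $h$ if each $y_t$ is obtained by flipping $h(x_t)$ independently with probability $(1-\Delta)/2$. On such a stream, the expected regret against $h$ is
\begin{equation}\label{eq:dis}
\Delta\cdot\E[\Dis],\qquad\text{where }\Dis=|\{t:\hat y_t\ne h(x_t)\}|.
\end{equation}
The case $\Delta=1$ is the realizable setting.

\subsection{Trees and Combinatorial Dimensions}

Consider binary trees whose internal nodes carry instances and whose two outgoing edges at each internal node carry the labels $0$ and $1$. A class \emph{shatters} such a tree if each root-to-leaf path agrees with some hypothesis.

\begin{definition}[Littlestone dimension and Effective width]
The Littlestone dimension $\Ld(\Hc)$ is the supremum of the depths of shattered complete trees. The Effective width $\W(\Hc)$ is the least $w\ge1$ for which the shattered trees of width $w$ have bounded depth. Here a tree of width $w$ is a complete tree in which every path is cut after its $w$-th edge labeled $1$.
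\end{definition}

We write $\Reg^\star(d,T)$ and $\Mis^\star(d,T)$ for the suprema of $\Reg(T,\Hc)$ and $\Mis(T,\Hc)$ over all classes with $\Ld(\Hc)\le d$. We use the following known facts about classes of finite dimension.

\begin{itemize}
\item[(F1)] Under full information, the optimal deterministic mistake bound on realizable streams is $\Ld(\Hc)$. For every nonempty $V\subseteq\Hc$ and every $x$, there is a label $\mathrm{SOA}(V,x)$ such that $\{h\in V:h(x)\ne\mathrm{SOA}(V,x)\}$ is empty or has smaller dimension than $V$ \citep{littlestone}.
\item[(F2)] $\W(\Hc)\le\Ld(\Hc)+1$ and $\Mis(T,\Hc)\le\Ld(\Hc)+2\sqrt{\Ld(\Hc)T}$ \citep{hll,raman}.
\item[(F3)] $\Reg(T,\Hc)=\Omega(\sqrt{\Ld(\Hc)T})$ for $T\ge\Ld(\Hc)$ \citep{bps}.
\end{itemize}

Let $\Haff_d$ be the class of affine hyperplanes in $\mathbb{R}^d$, so that each hypothesis equals $1$ exactly on a hyperplane. Let $\Hsp_d$ be the class of subsets of $\mathbb{N}$ of size at most $d$. The next lemma is proved in Appendix~\ref{app:dims}.

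\begin{lemma}\label{lem:dims}
Both $\Haff_d$ and $\Hsp_d$ have VC dimension $d$, Littlestone dimension $d$, and Effective width $d+1$.
\end{lemma}

\section{Realizable Learnability}

We begin with the realizable setting, because the construction developed here also gives the sharp agnostic constant.

\begin{theorem}[Sharp Realizable Rate]\label{thm:real}
As $\min\{d,T/d\}\to\infty$,
\[
\Mis^\star(d,T)=(2+o(1))\sqrt{dT}.
\]
Moreover, for every $\varepsilon>0$ there is a class $\Hc$ with $2\le\W(\Hc)<\infty$ such that $\Mis(T,\Hc)\ge(2-\varepsilon)\sqrt{(\W(\Hc)-1)T}$ for all large $T$.
\end{theorem}

The upper bound is (F2), so only the lower bounds are new. We prove them for every noise level. Define
\[
\kappa_1(T)=1,\qquad\text{and}\qquad \kappa_\Delta(T)=\frac{\ln T}{2\Delta\beta}\quad\text{with}\quad\beta=\ln\frac{1+\Delta}{1-\Delta}\qquad(0<\Delta<1).
\]
Informally, $\kappa_\Delta(T)$ is the number of points of the target that must be tasted to learn $\frac12\ln T$ nats.

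\subsection{A Layered Lower Bound}

\begin{lemma}[Layered Lower Bound]\label{lem:layer}
For every $\varepsilon>0$ there are arbitrarily large integers $D$ with the following property. For every $\Delta\in(0,1]$ and all large $T$, there are a class $\Hc\subseteq\{0,1\}^{[T]}$ with $\Ld(\Hc)\le D$ and a random $h\in\Hc$ such that, on the stream $x_t=t$ with $\Delta$-noisy labels for $h$, every learner has
\[
\E[\Dis]\ge(2-\varepsilon)\sqrt{\kappa_\Delta(T)\,DT}.
\]
\end{lemma}

We first describe the class. Fix $\Delta$ and an integer $k\ge6$, and let $T\to\infty$. Put $\kappa=\kappa_\Delta(T)$, $m=k^3$, and $n=\kappa km$. For large $T$ we have $\Delta^2\kappa\ge1$. For $0\le t\le T$, define
\[
P_t=\sqrt{2kn\,(T-t+T/k^2)},\qquad \rho_t=n/P_t.
\]
Then $T^{-1/2}\le\rho_t\le\rho_T=T^{-1/2+o(1)}$. Let $\mu$ be the law of a random subset of $[T]$ that contains each $t$ independently with probability $\rho_t$. For $i\in[k]$, set
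\[
n_i=i\kappa m,\qquad a_i=(i+1)m+6,\qquad N_i=\lceil T^{a_i/2}\rceil.
\]
Let $\Gc_1,\dots,\Gc_k$ be independent lists, where $\Gc_i$ consists of $N_i$ independent draws from $\mu$. The class is
\[
\Hc=\{g_1\cup\dots\cup g_k:\ g_i\in\Gc_i\}.
\]
For $Z\subseteq[T]$, call a member $g$ of $\Gc_i$ \emph{$Z$-heavy} if $|g\cap Z|\ge a_i+m$. Finally, let
\[
J=\sum_{i=1}^k(a_i+m),\qquad D=\lfloor J+3J/m\rfloor=\bigl(1+O(1/k)\bigr)\frac{mk^2}{2}.
\]
The following lemma is proved in Appendix~\ref{app:random}.

\begin{lemma}[Properties of the Random Lists]\label{lem:random}
With probability $1-o(1)$, the lists have all of the following properties.
\begin{enumerate}
\item[(i)] Every member $g$ satisfies $|g\cap[t]|\ge\sum_{s=1}^t\rho_s-T^{1/3}$ for all $t$. Any two members of different lists share at most $T^{1/3}$ points.
\item[(ii)] For every $Z$ with $|Z|\le J$, at most $3J/m$ members in total are $Z$-heavy.
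\item[(iii)] Let $i\in[k]$, let $g$ be uniform in $\Gc_i$, and let the labels be $\Delta$-noisy for $g$. Every deterministic procedure that adaptively reads the labels on a set $Q$, always keeping $\sum_{t\in Q}\rho_t\le n_i+1$, satisfies $\PP(|Q\cap g|>T^{1/4})\le5/k^2$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:layer}]
Fix lists satisfying Lemma~\ref{lem:random}.

\emph{The dimension is at most $D$.} Consider the full-information learner that stores the set $Z$ of its false negatives. It predicts $1$ on $x$ if $x\in Z$, or if $x$ lies in a $Z$-heavy member that contains no point labeled $0$ so far. Otherwise it predicts $0$.

Suppose the target is $g_1\cup\dots\cup g_k$. A false negative adds to $Z$ a new point of some $g_i$ that is not yet heavy. This happens at most $a_i+m$ times for each $i$, so there are at most $J$ false negatives. A false positive permanently disqualifies a heavy member, and that member is still heavy for the final $Z$. By (ii), there are at most $3J/m$ false positives. Hence $\Ld(\Hc)\le D$ by (F1).

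\emph{Each layer stays hidden until it is paid for.} Draw the $g_i\in\Gc_i$ uniformly and independently, let $h=\bigcup_ig_i$, and fix a deterministic apple tasting learner. From now on, false positives and false negatives are counted relative to $h$. Define $u_0=0$ and
\[
u_t=\sum_{s=1}^t\rho_s\ind\{\hat y_s=1,\ h(s)=0\},\qquad
\tau_i=\max\{t\in[T]:u_{t-1}\le n_i\},\qquad
g_i'=g_i\setminus\bigcup_{j\ne i}g_j.
\]
We claim that, with probability at least $1-5/k^2$, the learner tastes at most $T^{1/4}$ points of $g_i'$ in rounds $1,\dots,\tau_i$.

Condition on the other layers and on the labels of their points. The remaining labels are $\Delta$-noisy for $g_i$. Simulate the learner, reading a label whenever it tastes a point outside the other layers. Halt just before a read that would bring $\sum_{t\in Q}\rho_t$ above $n_i+1$. By (iii), $|Q\cap g_i|\le T^{1/4}$ with probability at least $1-5/k^2$. On this event the simulation does not halt in any round $t\le\tau_i$, because the cost including a read in round $t$ would be at most
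\[
u_{t-1}+(T^{1/4}+1)\rho_T\le n_i+1.
\]
This proves the claim. With probability at least $1-5/k$, its conclusion holds for all $i$ at once. We work on this event.

\emph{Every schedule of payments is expensive.} Let $v_t=(1-u_t/n)_+$. We have $t\le\tau_i$ exactly when $i\ge ku_{t-1}/n$, which holds for at least $kv_{t-1}$ indices $i\in[k]$. The sets $g_i'$ are disjoint. By (i), the number of false negatives is therefore at least
\[
\sum_{i=1}^k\Bigl(\sum_{t=1}^{\tau_i}\rho_t-(k+1)T^{1/3}\Bigr)\ \ge\ \sum_{t=1}^Tk\rho_tv_{t-1}-o(\sqrt T).
\]
The definition of $P_t$ gives
\[
k\rho_t=\frac{kn}{P_t}\ge\frac{2kn}{P_{t-1}+P_t}=P_{t-1}-P_t.
\]
The indicator of a false positive in round $t$ equals $P_t(u_t-u_{t-1})/n$, which is at least $P_t(v_{t-1}-v_t)$. Adding the two kinds of errors, we obtain
\begin{align*}
\Dis+o(\sqrt T)&\ge\sum_{t=1}^T\bigl[(P_{t-1}-P_t)v_{t-1}+P_t(v_{t-1}-v_t)\bigr]\\
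&=P_0-P_Tv_T\ \ge\ (1-1/k)\sqrt{2knT}.
\end{align*}
Since $2kn=2\kappa mk^2=(4-O(1/k))\kappa D$, it follows that $\E[\Dis]\ge(2-O(1/k)-o(1))\sqrt{\kappa DT}$. Taking $k$ large completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:real}}

Independent copies of the construction cover all large dimensions.

\begin{lemma}\label{lem:sum}
Fix $\Delta\in(0,1]$. As $\min\{d,T/d\}\to\infty$, there are a class of dimension at most $d$, a random target in it, and a $\Delta$-noisy stream of length $T$ on which every learner has $\E[\Dis]\ge(2-o(1))\sqrt{\kappa_\Delta(T/d)\,dT}$.
\end{lemma}

\begin{proof}
Fix $\varepsilon\in(0,1)$ and take $D\ge2$ from Lemma~\ref{lem:layer}. Place $q=\lfloor d/D\rfloor$ independent copies of that construction on disjoint domains, each with horizon $T'=\lfloor T/q\rfloor\ge T/d$. Fill any remaining rounds with a new instance on which all hypotheses vanish. Running an optimal full-information learner in each copy shows that the product class has dimension at most $qD\le d$.

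Conditioned on the other copies, a learner for the whole stream is a learner for one copy. Thus
\[
\E[\Dis]\ge q(2-\varepsilon)\sqrt{\kappa_\Delta(T')DT'}\ge(2-\varepsilon)\sqrt{\kappa_\Delta(T/d)(d-D)(T-d)}.
\]
Since $\varepsilon$ was arbitrary, the lemma follows.
\end{proof}

Lemma~\ref{lem:sum} with $\Delta=1$, together with (F2), proves the first statement of Theorem~\ref{thm:real}.

For the second statement, take the classes of Lemma~\ref{lem:layer} for $\Delta=1$, accuracy $\varepsilon/2$, and all large $T$. Put them on disjoint domains, extend each hypothesis by $0$, and let $\Hc$ be their union. A full-information learner can predict $0$ until the first positive label, which identifies the component of the target. Hence $\W(\Hc)-1\le\Ld(\Hc)\le D+1$. If $D$ is large enough, then for all large $T$,
\[
\Mis(T,\Hc)\ge(2-\varepsilon/2)\sqrt{DT}\ge(2-\varepsilon)\sqrt{(\W(\Hc)-1)T}.
\]
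Here we may assume $\varepsilon<1$. Then $\Mis(T,\Hc)$ is unbounded, so \eqref{eq:oldreal} gives $\W(\Hc)\ge2$. \qed

\section{Agnostic Learnability}

We now state our main result. It strengthens both sides of \eqref{eq:oldagn} in the worst case and resolves Question 2 of \citet{raman}.

\begin{theorem}[Sharp Agnostic Rate]\label{thm:agn}
\leavevmode
\begin{enumerate}
\item[(i)] For all $T\ge d\ge1$ and every class with $\Ld(\Hc)\le d$,
\[
\Reg(T,\Hc)\le\sqrt{dT\bigl(\ln(T/d)+2\bigr)}+\sqrt{dT}.
\]
\item[(ii)] As $\min\{d,T/d\}\to\infty$,
\[
\Reg^\star(d,T)=(1+o(1))\sqrt{dT\ln(T/d)}.
\]
\item[(iii)] There is a universal constant $c>0$ such that, for all $T\ge d\ge3$,
\[
\Reg(T,\Haff_d)\ge c\sqrt{dT\ln(eT/d)}.
\]
\end{enumerate}
\end{theorem}

In particular, the single class of planes in $\mathbb{R}^3$ has regret $\Theta(\sqrt{T\ln T})$. The same class has rate $\Theta(\sqrt T)$ if either the feedback is full or the labels are realizable. The next theorem treats the two smaller dimensions and shows that the logarithm depends on the class.

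\begin{theorem}[Small Dimensions and Sparse Classes]\label{thm:small}
\leavevmode
\begin{enumerate}
\item[(i)] If $\Ld(\Hc)=1$, then $\Reg(T,\Hc)\le5\sqrt T$.
\item[(ii)] For all $T\ge d\ge1$, we have $\Reg(T,\Hsp_d)\le2\sqrt{dT}$.
\item[(iii)] There is a class with $\Ld(\Hc)=2$ and $\Reg(T,\Hc)=\Omega(\sqrt{T\ln T/\ln\ln T})$.
\end{enumerate}
\end{theorem}

Together with (F3) and Lemma~\ref{lem:dims}, the two theorems give the following.

\begin{corollary}
Fix $d\ge1$. Then $\Reg^\star(d,T)=\Theta(\sqrt T)$ if and only if $d=1$. For $d\ge3$, the classes $\Hsp_d$ and $\Haff_d$ have the same VC dimension, Littlestone dimension, and Effective width. Their minimax regrets are nevertheless $\Theta(\sqrt{dT})$ and $\Theta(\sqrt{dT\ln(eT/d)})$, respectively.
\end{corollary}

Parts (i) and (ii) of Theorem~\ref{thm:small} are proved in Appendix~\ref{app:small}. The other statements are proved below.

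\subsection{Upper Bounds in the Agnostic Setting}

We first sharpen the bound $3\sqrt{T\ln N}$ that \citet{raman} obtain for $N$ experts with their algorithm EXP4.AT.

\begin{lemma}[Expert Advice]\label{lem:experts}
Given binary advice from $N$ experts in each round, some apple tasting learner has expected regret at most $\sqrt{2T\ln N}$ against the best expert, for every fixed sequence of advice and labels.
\end{lemma}

\begin{proof}
Let the adversary choose the advice, the labels, and a comparator $i^\star\in[N]$. Both players have finitely many pure strategies. By the minimax theorem, it suffices to achieve the bound when the adversary's choice is drawn from an arbitrary known distribution.

Condition on everything seen before the prediction in round $t$, and let $b$ be the advice of $i^\star$ in this round. The expected regrets of predicting $0$ and $1$ are, respectively,
\[
A=\E[br_t]\qquad\text{and}\qquad B=-\E[(1-b)r_t].
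\]
Let $I_t$ be the mutual information between $i^\star$ and $y_t$ under the conditional law. We choose a tasting probability $p_t$ for which the expected regret of the round is at most $\sqrt{2p_tI_t}$.

If $\min\{A,B\}\le0$, make a prediction with nonpositive expected regret. Otherwise $\pi=\PP(b=1)$ lies in $(0,1)$, and the means of $r_t$ given $b=1$ and $b=0$ are $A/\pi$ and $-B/(1-\pi)$. Data processing and Pinsker's inequality give
\[
I_t\ge\tfrac12\operatorname{Var}\bigl(\E[r_t\mid b]\bigr)=\frac{\pi(1-\pi)}2\Bigl(\frac A\pi+\frac B{1-\pi}\Bigr)^2\ge2AB.
\]
Take $p_t=\min\{1,A/B\}$. The expected regret $(1-p_t)A+p_tB$ is at most $2\min\{A,B\}$, while $p_tI_t\ge2\min\{A,B\}^2$. This is the required inequality.

The feedback of round $t$ carries $p_tI_t$ nats about $i^\star$, so the chain rule gives $\sum_t\E[p_tI_t]\le\ln N$. By Cauchy--Schwarz, the total expected regret is at most $\sqrt{2T\ln N}$.
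\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:agn}(i)]
Let $\gamma=\sqrt{d/T}$. Before play, put each round into a set $S$ independently with probability $\gamma$. For each $U\subseteq S$ with $|U|\le d$, define an expert as follows. It starts with $V=\Hc$ and predicts $\mathrm{SOA}(V,x_t)$, or $0$ if $V$ is empty. After each round $t\in U$, it keeps in $V$ only the hypotheses that disagree with its prediction on $x_t$. The learner applies Lemma~\ref{lem:experts} to these experts.

Fix the stream and $h\in\Hc$. Consider the process that makes the above update exactly in those rounds of $S$ where its prediction differs from $h(x_t)$. Each update keeps $h$ in $V$ and lowers the dimension of $V$. So there are at most $d$ updates, and the process coincides with one of the experts. Its prediction in round $t$ is independent of whether $t\in S$. Hence the expected number of updates is $\gamma$ times the expected number of disagreements with $h$. The latter is thus at most $d/\gamma=\sqrt{dT}$.

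The number of experts is $N=\sum_{i\le d}\binom{|S|}i\le\gamma^{-d}(1+\gamma)^{|S|}$, so
\[
\E\ln N\le d\ln(1/\gamma)+\gamma^2T=\tfrac d2\ln(T/d)+d.
\]
Apply Lemma~\ref{lem:experts} conditionally on $S$, and then Jensen's inequality. The expected regret against $h$ is at most $\sqrt{2T\,\E\ln N}+\sqrt{dT}$, which gives the claim.
\end{proof}

\subsection{Lower Bounds in the Agnostic Setting}

\begin{proof}[Proof of Theorem~\ref{thm:agn}(ii)]
The upper bound follows from part (i). For each fixed $\Delta<1$, Lemma~\ref{lem:sum} and \eqref{eq:dis} give
\[
\Reg^\star(d,T)\ge(2-o(1))\,\Delta\sqrt{\kappa_\Delta(T/d)\,dT}=(1-o(1))\sqrt{2\Delta/\beta}\,\sqrt{dT\ln(T/d)}.
\]
It remains to note that $2\Delta/\beta\to1$ as $\Delta\to0$.
\end{proof}

The layered classes are random and have large dimension. For explicit classes of small dimension, we use a lemma that needs only one-point and two-point probabilities.

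\begin{lemma}[Planted Set Lower Bound]\label{lem:planted}
Let $g$ be a random subset of a finite set $X$, always of size $s\ge1$. Suppose that $|X|\le e^K$ and that, for all distinct $x,x'\in X$,
\[
\PP(x\in g)\le\rho,\qquad \PP(x,x'\in g)\le\rho/K^4.
\]
Let $m,j\ge1$ be integers with $(4m)^j\le K$. Set $y(x)=1$ on $g$, and draw $y(x)\sim\Ber(1/(4m))$ independently for $x\notin g$. Present each example $(x,y(x))$ exactly $m$ times, in a fixed order or in an order chosen adaptively by the learner. Then every learner has expected regret against $g$ at least
\[
\frac12\min\left\{m(s-j),\ \frac{\lfloor j/(6\rho)\rfloor-j}{2}\right\}.
\]
\end{lemma}

\begin{proof}
Let $\delta=1/(4m)$ and fix a deterministic learner. Let $H$ and $F$ count the distinct points it tastes inside and outside $g$. Given $g$ and the past, a newly tasted point outside $g$ has label $1$ with probability $\delta$. The expected total reward from that point is therefore at most $m\delta-(1-\delta)\le-1/2$. The reward of $g$ is $ms$, so
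\begin{equation}\label{eq:planted}
\E[\text{regret against }g]\ge\E\bigl[m(s-H)+F/2\bigr].
\end{equation}
The right side is nonnegative, so we may assume $j\le s$. Put $N=\lfloor j/(6\rho)\rfloor$. Since $\rho|X|\ge s$, we have $N\le|X|$.

Let $z_1,\dots,z_N$ be the first $N$ distinct tasted points. If there are fewer, continue the list with unused points in a fixed order. Each $z_i$ is a function of $y(z_1),\dots,y(z_{i-1})$. Let $H_i(g)=|g\cap\{z_1,\dots,z_i\}|$. We will show that
\begin{equation}\label{eq:fewhits}
\PP\bigl(H_N(g)\ge j\bigr)\le1/2.
\end{equation}
If $H_N(g)<j$, then either $H<j$ or $F\ge N-j$. Thus \eqref{eq:planted} and \eqref{eq:fewhits} imply the lemma.

Let $\PP_0$ be the law under which all labels are independent $\Ber(\delta)$, and let $\E_g$ average over $g$ with the labels held fixed. Define
\[
A_i(g)=\ind\{z_i\in g,\ H_{i-1}(g)<j\},\qquad
\Lambda_i(g)=\prod_{l\le i:\,A_l(g)=1}\frac{y(z_l)}\delta,\qquad
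Z_i(x)=\E_g\bigl[g(x)\Lambda_i(g)\bigr].
\]
We have $\sum_iA_i(g)\le j$. Hence $\Lambda_i(g)\le\delta^{-j}\le K$ and $Z_i(x)\le K\rho$. When $H_{i-1}(g)<j$, the quantity $\Lambda_{i-1}(g)$ is the likelihood ratio, with respect to $\PP_0$, of the first $i-1$ labels given $g$. Therefore
\begin{equation}\label{eq:change}
j\,\PP\bigl(H_N(g)\ge j\bigr)\le\sum_{i=1}^N\E[A_i(g)]=\sum_{i=1}^N\E_0\E_g\bigl[A_i(g)\Lambda_{i-1}(g)\bigr]\le\sum_{i=1}^N\E_0\bigl[Z_{i-1}(z_i)\bigr].
\end{equation}

Fix $x$. Under $\PP_0$, the process $Z_i(x)$ is a martingale with $Z_0(x)\le\rho$. Its increments are $c_i(y(z_i)-\delta)$, where $c_i$ is predictable and
\[
0\le c_i=\delta^{-1}\E_g\bigl[g(x)A_i(g)\Lambda_{i-1}(g)\bigr]\le K\,\E_g\bigl[g(x)A_i(g)\bigr].
\]
Freeze the martingale just before the step with $z_i=x$, if there is one. This rule is predictable. Before that step, the two-point bound gives $c_i\le\rho/K^3$. Also $\sum_ic_i\le Kj\rho\le K^2\rho$. So the frozen martingale satisfies $\sum_ic_i^2\le\rho^2/K$ on every path. By the maximal Azuma--Hoeffding inequality with predictable ranges, it ever exceeds $2\rho$ with probability at most $e^{-2K}$.

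The value $Z_{i-1}(z_i)$ is taken by the frozen martingale for $x=z_i$. A union bound over $x$ now gives
\[
\E_0\bigl[Z_{i-1}(z_i)\bigr]\le2\rho+K\rho\,|X|\,e^{-2K}\le3\rho.
\]
Thus the right side of \eqref{eq:change} is at most $3N\rho\le j/2$, which proves \eqref{eq:fewhits}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:agn}(iii)]
First let $d=3$ and let $T$ be large. Put
\[
\ell=\lfloor(T\ln T)^{1/4}\rfloor,\qquad C=\lfloor T/(2\ell^2)\rfloor,\qquad K=\lfloor T^{1/20}\rfloor,\qquad X=[\ell]\times[\ell]\times[2C].
\]
Then $|X|\le T\le e^K$ and $2K^4\ell\le C$. Draw $a,b\in[K^4]$ and $c_0\in[C]$ uniformly and independently. Let $g$ be the set of points $(u,v,z)\in X$ on the plane $z=au+bv+c_0$.

The set $g$ has exactly one point above each $(u,v)$, so $s=\ell^2$. A given point lies in $g$ with probability at most $\rho=1/C$. Two distinct points above the same $(u,v)$ never both lie in $g$. For any other pair, subtracting the two equations gives a nontrivial linear condition on $(a,b)$. This holds with probability at most $K^{-4}$, and then at most one value of $c_0$ works.

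Lemma~\ref{lem:planted} therefore applies with $m=1$ and $j=\lfloor\log_4K\rfloor$. Both $\ell^2$ and $jC$ are $\Theta(\sqrt{T\ln T})$. We obtain regret $\Omega(\sqrt{T\ln T})$ within at most $T$ rounds.

Now let $d\ge3$ be arbitrary. If $T/d$ is below a universal constant, (F3) suffices. Otherwise, choose $q=\lfloor(d+1)/4\rfloor\ge d/6$ disjoint quadruples from an affine basis of $\mathbb{R}^d$. They span disjoint three-dimensional flats. Any affine functions on these flats extend to a common affine function on $\mathbb{R}^d$. So any choice of one plane in each flat is cut out by a single hyperplane.

Run an independent copy of the construction in each flat, with horizon $\lfloor T/d\rfloor$. Fill the remaining rounds with a point, labeled $0$, that lies on none of the finitely many hyperplanes used. These rounds contribute nonnegative regret. Conditioning on all copies but one shows that each copy contributes $\Omega(\sqrt{(T/d)\ln(T/d)})$. Summing over the $q$ copies completes the proof.
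\end{proof}

When $T/d$ is large, this proof allows the learner to choose the order of the instances. Hence, for each fixed $d\ge3$, the class $\Haff_d$ also attains the self-directed upper bound of \citet[Theorem 5.1]{devale}.

\begin{proof}[Proof of Theorem~\ref{thm:small}(iii)]
Let $\mathbb{F}$ be the algebraic closure of $\mathbb{F}_2$, and let $\Hc$ be the class of lines in $\mathbb{F}^2$. This class shatters two points, and the learner in Appendix~\ref{app:dims} makes at most two mistakes on it. So $\Ld(\Hc)=2$.

For large $T$, let $m=\lceil\ln T/\ln\ln T\rceil$, and let $q$ be the largest power of two with $mq^2\le T$. Take $X=\mathbb{F}_q^2$ and $g=\{(u,au+b):u\in\mathbb{F}_q\}$, where $a,b\in\mathbb{F}_q$ are uniform and independent. Lemma~\ref{lem:planted} applies with
\[
s=q,\qquad \rho=1/q,\qquad K=q^{1/4},\qquad j=\lfloor\ln K/\ln(4m)\rfloor=\Theta(m).
\]
After padding the stream as before, the regret is $\Omega(mq)=\Omega(\sqrt{mT})$.
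\end{proof}

\section{Discussion and Open Questions}

We determined the worst-case agnostic regret of apple tasting, up to universal constants, for every Littlestone dimension except two. We also found the leading constants in both settings as $d$ and $T/d$ grow. In dimension two, our bounds differ by a factor of $\sqrt{\ln\ln T}$. The loss arises because that construction repeats instances, which forces the noise rate to be small.

\medskip\noindent\textbf{Question 1.} Is $\Reg^\star(2,T)=\Theta(\sqrt{T\ln T/\ln\ln T})$?

\medskip
The Littlestone dimension and the Effective width do not determine the agnostic rate of an individual class. A finer parameter would have to distinguish $\Hsp_d$ from $\Haff_d$.

\medskip\noindent\textbf{Question 2.} Which combinatorial quantity determines $\Reg(T,\Hc)$ up to universal constants for every class?

\appendix

\section{Proof of Lemma~\ref{lem:dims}}\label{app:dims}

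Consider the full-information learner that predicts $1$ exactly on the affine hull of the positive examples seen so far. If the target is a hyperplane, each mistake is a false negative and raises the dimension of this hull. That dimension starts at $-1$ and never exceeds $d-1$. Hence $\Ld(\Haff_d)\le d$ by (F1), and $\W(\Haff_d)\le d+1$ by (F2).

The class $\Hsp_d$ shatters any $d$ points. It also shatters every tree of width $d$ whose level $i$ carries the instance $i$. So its VC and Littlestone dimensions are at least $d$, and its Effective width is at least $d+1$.

Finally, the sets of roots in $\mathbb{N}$ of nonconstant real polynomials of degree at most $d$ are exactly the sets of size at most $d$. Thus $\Hsp_d$ is the restriction of $\Haff_d$ to $\{(t,t^2,\dots,t^d):t\in\mathbb{N}\}$. Restriction cannot increase any of the three parameters, and the VC dimension is at most the Littlestone dimension. All the bounds are therefore equalities. \qed

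\section{Proof of Lemma~\ref{lem:random}}\label{app:random}

Throughout, $k$ and $\Delta$ are fixed, so the lists have polynomially many members.

\emph{Property (i).} The variable $|g\cap[t]|$ has mean $\sum_{s=1}^t\rho_s\le T^{1/2+o(1)}$. By the Chernoff bound, it falls $T^{1/3}$ below its mean with probability at most $\exp(-T^{1/6-o(1)})$. The intersection of two independent draws has mean size at most $T\rho_T^2=T^{o(1)}$. For large $T$, its size exceeds $T^{1/3}$ with probability at most $2^{-T^{1/3}}$. A union bound proves (i).

\emph{Property (ii).} Fix $Z$ with $|Z|\le J$. The expected number of $Z$-heavy members is at most
\[
\lambda=\sum_{i=1}^kN_i\,2^J\rho_T^{\,a_i+m}=T^{-m/2+o(1)}.
\]
Let $C=\lfloor3J/m\rfloor+1$. The members are independent, so at least $C$ of them are heavy with probability at most $\lambda^C\le T^{-3J/2+o(1)}$. There are at most $(T+1)^J$ choices of $Z$, and a union bound proves (ii).

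\emph{Property (iii).} We compare a uniform member of $\Gc_i$ with a fresh draw from $\mu$. This is a soft-covering argument in the style of \citet{wyner} and \citet{han}, applied to adaptive transcripts.

A \emph{transcript} is a pair $\sigma=(Q,(y_t)_{t\in Q})$, and there are $3^T$ of them. Let $p(\sigma\mid g)$ be the probability that $\Delta$-noisy labels for $g$ agree with $\sigma$ on $Q$. Let $\nu(\sigma)$ be the same probability for independent labels with laws $\Ber((1-\Delta)/2)$ if $\Delta<1$, and with laws $\Ber(\rho_t)$ if $\Delta=1$. Put
\[
\Lambda(\sigma,g)=\frac{p(\sigma\mid g)}{\nu(\sigma)},\qquad B=T^{(a_i-4)/2},\qquad \xi=\frac1{k^2}.
\]
Call $(\sigma,g)$ \emph{typical} if $\Lambda(\sigma,g)\le B$ and $|Q\cap g|\le T^{1/4}$. Let $f(\sigma,g)$ equal $\Lambda(\sigma,g)$ on typical pairs and $0$ on all other pairs.

We first show that, with probability $1-o(1)$, every transcript satisfies
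\begin{equation}\label{eq:soft}
\frac1{N_i}\sum_{g\in\Gc_i}f(\sigma,g)\ \ge\ (1-\xi)\,\E_{g\sim\mu}f(\sigma,g)-\xi.
\end{equation}
This is trivial if the expectation is below $\xi$. Otherwise we use $0\le f\le B$ and $N_i/B\ge T^2$. The multiplicative Chernoff bound shows that \eqref{eq:soft} fails with probability at most $\exp(-\xi^3T^2/2)$, which is $o(3^{-T})$. So \eqref{eq:soft} holds for all $\sigma$ and all $i$ with probability $1-o(1)$. This event does not depend on the procedure.

Now fix a procedure as in (iii), and run it with $g\sim\mu$. The pairs $(g(t),y_t)$ are then independent across $t$. Hence $\E|Q\cap g|=\E\sum_{t\in Q}\rho_t\le n_i+1=O(\ln T)$, and $|Q\cap g|\le T^{1/4}$ with probability $1-o(1)$.

Let $S=\sum_{t\in Q}g(t)r_t$. A newly read term has conditional mean $\Delta\rho_t$ and conditional variance at most $\rho_t$. By orthogonality of martingale increments,
\[
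\E\Bigl(S-\Delta\sum_{t\in Q}\rho_t\Bigr)^2\le n_i+1\le2\kappa km.
\]
By Chebyshev's inequality, except with probability $2k/(\Delta^2\kappa m)\le2\xi$,
\[
S\le\Delta(n_i+1)+\Delta\kappa m\le\Delta\kappa\,(a_i-5).
\]
This bound on $S$ implies $\Lambda\le B$. Indeed, if $\Delta<1$, then $\Lambda=e^{\beta S}\le T^{(a_i-5)/2}$. If $\Delta=1$, then $S=|Q\cap g|$ and $n_i$ is a constant, so for large $T$,
\[
\Lambda=\prod_{t\in Q\cap g}\frac1{\rho_t}\prod_{t\in Q\setminus g}\frac1{1-\rho_t}\le T^{S/2}e^{2(n_i+1)}\le B.
\]
Thus, when $g\sim\mu$, the outcome is typical with probability at least $1-3\xi$. The required size of $T$ does not depend on the procedure.

Let $\Sigma$ be the set of transcripts at the leaves of the procedure's decision tree. Then $\sum_{\sigma\in\Sigma}\nu(\sigma)=1$. For a given $g$, the outcome is typical with probability $\sum_{\sigma\in\Sigma}\nu(\sigma)f(\sigma,g)$. Multiply \eqref{eq:soft} by $\nu(\sigma)$ and sum over $\Sigma$. For $g$ uniform in $\Gc_i$, the outcome is then typical with probability at least $(1-\xi)(1-3\xi)-\xi\ge1-5\xi$. This proves (iii). \qed

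\section{Proof of the Upper Bounds in Theorem~\ref{thm:small}}\label{app:small}

We need two strategies for the game without instances. Each has very small regret against one of the two constant predictions. The first is comparison probing \citep{probing}, whose analysis we include for completeness. The second uses importance weighting as in \citet{alon15}.

\begin{lemma}\label{lem:cell}
Let $\eta\in(0,1]$. There are apple tasting strategies $\mathcal{A}_0$ and $\mathcal{A}_1$, which are not told $n$, with the following guarantee. For every fixed sequence $r_1,\dots,r_n\in\{-1,1\}$ with sum $S$,
\[
\E[\text{reward of }\mathcal{A}_0]\ge\max\{0,\,S-1/\eta\}-\eta n,\qquad
\E[\text{reward of }\mathcal{A}_1]\ge\max\{S,\,-1/\eta\}-3\eta n.
\]
\end{lemma}

\begin{proof}
Strategy $\mathcal{A}_0$ marks each round independently with probability $\eta$. At a marked round with no run in progress, it starts a \emph{run}. It tastes that round and continues tasting until the total reward of the run is nonpositive. Outside runs it predicts $0$. A finished run earns at least $-1$, and an unfinished run earns a positive amount. So the finished runs contribute at least $-\eta n$ in expectation, which settles the case $S\le0$.

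Suppose $S>0$, and let $S_0=0,S_1,\dots,S_n$ be the partial sums. For $0\le i<S$, let $t_i$ be the round following the last visit of these sums to $i$. The rounds $t_i$ are distinct, and $S_t>i$ for all $t\ge t_i$. Let $I$ be the least $i$ for which $t_i$ is marked, with $I=S$ if there is none. Then $\E I\le1/\eta$. If $I<S$, round $t_I$ belongs to a run that started from a partial sum at most $I$. That run never finishes, and it earns at least $S-I$. This proves the first bound.

For $\mathcal{A}_1$, let $\Phi(z)=z$ for $z\ge0$ and $\Phi(z)=(e^{\eta z}-1)/\eta$ for $z<0$. Then $\Phi(z)\ge\max\{z,-1/\eta\}$ and $\Phi'(z)=\min\{1,e^{\eta z}\}$. Starting from $G_0=0$, the strategy tastes with probability $p_t$, where
\[
w_t=\Phi'(G_{t-1}),\qquad p_t=\max\{w_t,\eta\},\qquad \hat r_t=\hat y_tr_t/p_t,\qquad G_t=G_{t-1}+\hat r_t.
\]
We have $|\hat r_t|\le1/\eta$, and $\Phi''\le\eta\Phi'\le e\eta w_t$ almost everywhere between $G_{t-1}$ and $G_t$. Given the past, $\hat r_t$ has mean $r_t$ and second moment $1/p_t$. By Taylor's theorem, the conditional mean of $\Phi(G_t)-\Phi(G_{t-1})$ is at most
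\[
w_tr_t+\frac{e\eta w_t}{2p_t}\le p_tr_t+3\eta.
\]
Summing over $t$ and using $\E\,\Phi(G_n)\ge\max\{S,-1/\eta\}$ proves the second bound.
\end{proof}

\emph{Part (i).} Suppose $\Ld(\Hc)=1$. At each $x$, some label is given by at most one hypothesis, since otherwise $\Hc$ would shatter a tree of depth two rooted at $x$. Let $f(x)$ be the other label. Then the sets $E_h=\{x:h(x)\ne f(x)\}$, for $h\in\Hc$, are pairwise disjoint.

Split each $E_h$, and also the complement of their union, according to the value of $f$. This partitions $\mathcal{X}$ into cells on which $f$ and all hypotheses are constant. Each hypothesis differs from $f$ on at most two cells.

On each cell where $f=b$, run a separate copy of $\mathcal{A}_b$. Suppose the cell is visited $n$ times. By Lemma~\ref{lem:cell}, the expected regret there is at most $3\eta n$ against the label $b$, and at most $1/\eta+3\eta n$ against the label $1-b$. The total against any $h\in\Hc$ is thus at most $2/\eta+3\eta T$. Taking $\eta=T^{-1/2}$ gives $5\sqrt T$.

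\emph{Part (ii).} Run a separate copy of $\mathcal{A}_0$ for each instance. A member of $\Hsp_d$ equals $1$ on at most $d$ instances, so the expected regret against it is at most $d/\eta+\eta T$. Taking $\eta=\sqrt{d/T}$ gives $2\sqrt{dT}$. \qed

\end{document}
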